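# The Exact Cost of Rounding Two Fractional Medians in the K-Median Problem

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The strong linear programming relaxation is the usual source of lower bounds for the $k$-median problem. Its value depends on where its fractional solutions occur and on how much is lost in rounding them.

Let $I=\{1,\dots,n\}$ be a set of points. The distances $c_{ij}\ge0$ are symmetric, satisfy the triangle inequality, and have $c_{ii}=0$.

**Combinatorial Formulation:**

$$Z_{IP}=\min_{S\subseteq I,\ |S|=k}\ \sum_{i\in I}\min_{j\in S}c_{ij}.$$

**Linear Program Formulation:**

$$Z_{LP}=\min\sum_{i,j}c_{ij}x_{ij}\tag{1}$$

subject to

$$\sum_jx_{ij}=1\quad(i\in I),\qquad\sum_jy_j=k,\qquad0\le x_{ij}\le y_j\le1\quad(i,j\in I).\tag{2}$$

Write $P_n$ for the polytope (2) and $J_1=\{j:0<y_j<1\}$. We call the integer $\sum_{j\in J_1}y_j$ the *fractional mass* of $(x,y)$. Ahn [1] showed that the relaxation is exact for $k=1$, and that every fractional extreme point of $P_n$ has fractional mass at least 2.

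For general $k$, Archer, Rajagopalan and Shmoys [2] proved $Z_{IP}\le3Z_{LP}$, and Charikar and Li [5] gave a randomized rounding with factor $3.25$. A star gives the lower bound $2k/(k+1)$; see Jain, Mahdian and Saberi [8] and Li and Svensson [9]. Byrka et al. [3] [4] reach the factors $2+\varepsilon$ and $1.9999$ against $Z_{LP}$ by opening $k+O(1)$ medians. The factor $1+2/e+\varepsilon$ announced in [11] is measured against $Z_{IP}$. None of these results determines the loss at fractional mass 2, even for $k=2$.

We prove that this loss is exactly $3/2$ for every $k\ge2$. Any solution of fractional mass at most 2 can be rounded to exactly $k$ medians so that each $j$ is selected with probability $y_j$, and every point pays in expectation at most $3/2$ times its fractional cost. No smaller constant is possible, even at optimal extreme points. In particular, the integrality gap of the metric 2-median problem is $3/2$.

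The upper bound is the new part, since the matching example is the covering construction of Guha and Khuller [7]. Our proof uses three earlier ideas. Rerouting a point through another point's nearest unit of opening is standard, as in Chudak and Shmoys [6]. Positive semidefinite kernels are used in [4] to analyze a different rounding in Euclidean space. Passing to a maximizer of a quadratic form on the simplex goes back to Motzkin and Straus [10].

## II. Rounding Analysis

Fix $(x,y)\in P_n$ of fractional mass 2. The medians with $y_j=1$ play no part until Theorem 6.

Divide $\Omega=[0,2)$ into intervals, one of length $y_j$ for each $j\in J_1$. Let $f_i$ equal $c_{ij}$ on the interval of $j$. Choose a set $A_i\subset\Omega$ of measure 1 such that no value of $f_i$ on $A_i$ exceeds a value of $f_i$ outside $A_i$, and put $D_i=\int_{A_i}f_i$.

To *round at $i'$* is to draw $\omega_1$ uniformly from $A_{i'}$ and, independently, $\omega_2$ uniformly from $\Omega\setminus A_{i'}$. The excess cost of a point $i$ is then

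$$e(i,i')=E\min\{f_i(\omega_1),f_i(\omega_2)\}-D_i.$$

When two points $i,i'$ are fixed, we write $f,A,D$ and $f',A',D'$ for their data, and set

$$\delta=c_{ii'},\qquad\beta=|A\cap A'|,\qquad\bar\beta=1-\beta,\qquad s=2\beta-1.$$

The triangle inequality gives $|f-f'|\le\delta\le f+f'$. For $0<\beta<1$, let $p$ and $q$ be the averages of $f$ on $A\cap A'$ and $A\setminus A'$. Let $p'$ and $q'$ be the averages of $f'$ on $A\cap A'$ and $A'\setminus A$. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

**Lemma 1:**
If $\beta\in\{0,1\}$, then $e(i,i')\le0$. Otherwise $\delta\le p+p'$, $q'\le q+\delta$, and

$$e(i,i')\le\beta\bar\beta\,\bigl(\delta+q'-\max(p,q)\bigr).\tag{3}$$

**Proof:**
If $\beta\in\{0,1\}$, one of the two draws is uniform on $A$, so the excess is at most 0.

Let $0<\beta<1$. Averaging $\delta\le f+f'$ over $A\cap A'$ gives $\delta\le p+p'$. For $u\in A'\setminus A$ and $v\in A\setminus A'$ we have $f'(u)\le f'(v)\le f(v)+\delta$, so $q'\le q+\delta$. Conditioning on which draws fall in $A$ bounds the expected minimum by

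$$\beta\bar\beta\min(p,q)+\beta^2p+\bar\beta^2q+\beta\bar\beta(\delta+q').$$

Subtracting $D=\beta p+\bar\beta q$ gives (3). ∎

For $D,D'>0$, define the symmetric quantity

$$T(i,i')=\frac{e(i,i')-D/2}{D'}+\frac{e(i',i)-D'/2}{D}.$$

Our aim is to show that the quadratic form of $T$ is nonpositive on nonnegative vectors. Throughout Lemmas 2–4 we assume $D,D'>0$.

If $\beta\in\{0,1\}$, then $T\le-1$. Otherwise, by symmetry and scaling, we may take $D'=1$ and $D=\theta\ge1$. Put

$$\Delta=\frac{(\theta-1)^2}{4\theta},\quad\kappa=\beta(\theta-1),\quad a=\beta(p-D),\quad a'=\beta(p'-D'),\quad z=\beta(\delta-\theta-1).$$

Then $z\le a+a'$ and $a'\ge-\beta$. Since $(\theta-3)^2\ge0$, we also have

$$\beta(2\kappa-\theta)^+\le(\theta-2)^+\le\theta\Delta.\tag{4}$$

**Lemma 2:**
Let $0<\beta<1$ and $R=-(\theta-\kappa)a^+-(1+\kappa)(a')^++\kappa(a')^-$. Then

$$T\le2\beta\bar\beta\delta-1-2\Delta,\tag{5}$$

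$$T\le-s^2-2\Delta+\frac{\bar\beta(\theta+1)z+R}{\theta}.\tag{6}$$

If $z\ge0$, there are $b\in[0,a^+]$ and $b'\in[0,(a')^+]$ with $b+b'=z$ and

$$T\le-s^2-2\Delta-s\Bigl(\frac b\theta+b'\Bigr)+\frac{\beta(2\kappa-\theta)^+}{\theta}.\tag{7}$$

**Proof:**
We have $T=e(i,i')+e(i',i)/\theta-1-2\Delta$. By Lemma 1,

$$\theta e(i,i')+e(i',i)\le\beta\bar\beta\bigl[(\theta+1)\delta+(\theta-1)(q'-q)\bigr]\le2\beta\bar\beta\theta\delta.$$

This gives (5).

Substituting $p=D+a/\beta$, $q=D-a/\bar\beta$ and $q'=D'-a'/\bar\beta$ in (3) gives

$$e(i,i')\le2\beta\bar\beta D'+\bar\beta z+\beta(a-a')-a^+.$$

Combine this with the corresponding bound for $e(i',i)$. Using $4\beta\bar\beta=1-s^2$ and $\kappa a\le\kappa a^+$, we obtain (6).

Let $z\ge0$. If $a'\ge0$, take any $b,b'$ in the stated ranges with sum $z$. If $a'<0$, then $a\ge z+(a')^-$, and we take $b=z$, $b'=0$. In both cases

$$R\le-(\theta-\kappa)b-(1+\kappa)b'+\beta(2\kappa-\theta)^+.$$

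Substituting in (6) gives (7). ∎

Some entries of $T$ may be positive. We offset them with a Gram matrix that depends on a parameter $\varepsilon\in[0,1/3]$. Define

$$\psi_i=\bigl(1-(1-\varepsilon)f_i/D_i\bigr)^+\ \text{ on }A_i,\qquad\psi_i=0\ \text{ outside }A_i,\qquad M_i=\int\psi_i.$$

Then $0\le\psi_i\le1$ and $\varepsilon\le M_i\le1$. For a pair of points, let $H=\int\psi\psi'$.

Wherever $\psi\psi'>0$, we have $\theta\psi+\psi'\le\theta+1-(1-\varepsilon)\delta$. Hence

$$\psi\psi'\le\gamma:=\frac{\bigl((\theta+1-(1-\varepsilon)\delta)^+\bigr)^2}{4\theta}.$$

It follows that

$$H\le\beta\gamma,\qquad H\le\min(\beta,M,M'),\qquad H^2\le\gamma MM'.\tag{8}$$

The last inequality uses $H\le\sqrt\gamma\int\sqrt{\psi\psi'}$ and Cauchy–Schwarz.

Call the pair *remote* if $0<\beta<1/2$ and $\delta>D+D'$. We first treat the other pairs.

**Lemma 3:**
Suppose the pair is not remote, and let

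$$B\ge\max\bigl\{\varepsilon^2+\varepsilon^4/4,\ \ \min(M,M')^2,\ \ MM'-1/18\bigr\}.$$

Then $T+2H\le B$.

**Proof:**
By (8), $2H-B\le1-(1-H)^2\le1$. This settles $\beta\in\{0,1\}$.

For $0<\beta<1$ there are four cases. In the first two we replace $\gamma$ in (8) by its upper bound

$$\gamma_0=\frac{(\theta+1-2\delta/3)^2}{4\theta}.$$

**Case 1:** $0\le\delta\le3\theta/4$.

We have $(1-H)^2=(\bar\beta+(\beta-H))^2\ge4\bar\beta(\beta-H)\ge4\beta\bar\beta(1-\gamma_0)$. With (5), this gives

$$T+2H-B\le4\beta\bar\beta(\delta/2-1+\gamma_0)-2\Delta.$$

As $4\beta\bar\beta\le1$, it suffices to show that $\delta/2-1+\gamma_0-2\Delta\le0$. Multiplied by $4\theta$, this expression is

$$-(\theta-1)^2+\tfrac23(\theta-2)\delta+\tfrac49\delta^2.$$

It is convex in $\delta$, and its values at the two endpoints are $-(\theta-1)^2$ and $-(\theta-2)^2/4$.

**Case 2:** $3\theta/4\le\delta\le\theta$.

Using $R\le\kappa\beta$ in (6), we get

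$$T\le T_0-\beta\bar\beta\,\frac{(\theta+1)(\theta-\delta)}{\theta},\qquad\text{where }\ T_0=3\beta-2\beta^2-\frac\beta\theta-\frac\theta2-\frac1{2\theta}.$$

The function $2H-H^2/\gamma_0$ increases for $H\le\gamma_0$, so (8) gives

$$2H-B\le2H-H^2/\gamma_0+\tfrac1{18}\le(1-\bar\beta^2)\gamma_0+\tfrac1{18}.$$

The sum of these two bounds is convex in $\delta$, so we check the endpoints. Write $\theta=1+u$ with $u\ge0$, and note that $u^3\ge u^2-u/4$.

**Case 2-1:** $\delta=\theta$. Here $\gamma_0=\frac\theta{36}+\frac16+\frac1{4\theta}\ge\frac13$. The sum is at most

$$T_0+\gamma_0-\frac{\bar\beta^2}3+\frac1{18}=-\frac73\beta^2+\Bigl(\frac{11}3-\frac1\theta\Bigr)\beta-\frac19-\frac{17\theta}{36}-\frac1{4\theta}.$$

Its maximum over real $\beta$ is

$$-\frac{119u^3+22u^2-52u+18}{252\,\theta^2}\le-\frac{141u^2-82u+18}{252\,\theta^2}<0.$$

**Case 2-2:** $\delta=3\theta/4$. Here $\gamma_0=\frac\theta{16}+\frac14+\frac1{4\theta}\ge\frac12$. The sum is at most

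$$T_0-\frac{\beta\bar\beta}2+\gamma_0-\frac{\bar\beta^2}2+\frac1{18}=-2\beta^2+\Bigl(\frac72-\frac1\theta\Bigr)\beta-\frac7{36}-\frac{7\theta}{16}-\frac1{4\theta}.$$

Its maximum over real $\beta$ is

$$-\frac{126u^3-7u^2-68u+29}{288\,\theta^2}\le-\frac{119u^2-100u+29}{288\,\theta^2}<0.$$

In both subcases the last quadratic has negative discriminant.

**Case 3:** $\theta\le\delta\le\theta+1$.

Here $-\beta\le z\le0$. With $\lambda=\min(\kappa,\theta-\kappa)\ge0$, we have

$$R\le-\lambda z+(\kappa-\lambda)\beta.$$

For $a'\ge0$ this holds because $R\le0$. For $a'<0$ it follows from $a^+\ge z+(a')^-$ and $(a')^-\le\beta$.

Thus (6) bounds $T$ by an affine function of $\delta$. That function equals $T_0$ at $\delta=\theta$ and, by (4), is at most $-s^2-\Delta$ at $\delta=\theta+1$. Also,

$$2H-B\le2\beta\gamma-\varepsilon^2-\varepsilon^4/4,$$

which is convex in $\delta$. Again it suffices to check the sum at the endpoints.

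**Case 3-1:** $\delta=\theta+1$. Here $\gamma=\varepsilon^2(1+\Delta)$, and the sum is at most

$$-(s-\varepsilon^2/2)^2-(1-2\beta\varepsilon^2)\Delta\le0.$$

**Case 3-2:** $\delta=\theta$. Put $L=3\beta-2\beta^2+\beta\varepsilon-\varepsilon^2$ and $W=(1-\beta/9)(1+\beta)$. By the arithmetic-geometric mean inequality, the sum is at most

$$L-\frac{\theta(1-\beta\varepsilon^2)}2-\frac{1+\beta}{2\theta}\le L-\sqrt W.$$

If $\beta\le2/3$, then

$$L\le3\beta-\tfrac74\beta^2=1+\frac\beta3-\frac{(2-3\beta)(6-7\beta)}{12}\le1+\frac\beta3\le\sqrt W.$$

If $\beta\ge2/3$, then $L$ is largest at $\varepsilon=1/3$. With $v=5/6-\beta$, we have $|v|\le1/6$ and $L\le\frac{23}{18}-2v^2$. Moreover,

$$W-\Bigl(\frac{23}{18}-2v^2\Bigr)^2=\frac5{162}-\frac{19}{27}v+5v^2-4v^4\ge\frac5{162}-\frac{19}{27}v+\frac{44}9v^2>0,$$

since the discriminant is $-79/729$. So $L\le\sqrt W$ here too.

**Case 4:** $\delta>\theta+1$.

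The pair is not remote, so $s\ge0$. By (7) and (4), $T\le-s^2-\Delta$. Also $\gamma\le\varepsilon^2(1+\Delta)$, so the computation of Case 3-1 applies. ∎

To treat remote pairs, let $\varepsilon>0$ and define

$$w(M)=(2-M/\varepsilon)^+,\qquad g(M)=\tfrac12\varepsilon^2\sqrt{2M-M^2}.$$

For $\varepsilon\le M\le1$ we have $w(M)\le1$ and $g(M)\le\varepsilon^2/2$. If also $M\ge2\varepsilon$ and $\varepsilon\le N\le M$, then

$$g(M)w(N)\le\tfrac12\varepsilon(2\varepsilon-N)^+\le N(M-N).\tag{9}$$

**Lemma 4:**
Suppose the pair is remote, $\varepsilon>0$, and either $\varepsilon=1/3$ or $M,M'\le2\varepsilon$. Then $T+2H\le MM'$. If in addition $M\ge\max(M',2\varepsilon)$, then

$$T+2H\le MM'-g(M)w(M').$$

Neither statement requires $D\ge D'$.

**Proof:**
Put $r=1-2\beta>0$ and $t=1/(1-\varepsilon)\le3/2$. For the moment, normalize as in Lemma 2, and let $\xi=b/\theta$ and $\xi'=b'$. Since $2\kappa\le\theta$, (7) gives

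$$T\le-r^2+r(\xi+\xi')-2\Delta.$$

Let $\eta=(\varepsilon-\xi/(t\beta))^+$ and $\eta'=(\varepsilon-\xi'/(t\beta))^+$. Then $\theta+1-(1-\varepsilon)\delta\le\theta\eta+\eta'$. By (8),

$$2H\le\beta\bigl[(1+2\Delta)\max(\eta,\eta')^2+\eta\eta'\bigr]\le\beta\varepsilon(\eta+\eta')+2\Delta.$$

Next, $a=\bar\beta(D-q)\le\bar\beta D$. Integrating $\psi$ over $A\setminus A'$ gives $M\ge\varepsilon\bar\beta+a/(tD)$. Hence

$$0\le\xi\le Y:=t(N-\varepsilon\bar\beta),\qquad\text{where }N=\min(M,\bar\beta)\ge\varepsilon.$$

The function $r\xi+\beta\varepsilon\eta$ is convex in $\xi$, and $\eta$ vanishes at $\xi=Y$. So this function is at most $\max(\beta\varepsilon^2,rY)$. Defining $N'$ and $Y'$ in the same way, we obtain

$$T+2H\le-r^2+\max(\beta\varepsilon^2,rY)+\max(\beta\varepsilon^2,rY').\tag{10}$$

This bound is symmetric in the two points. We now drop the normalization and assume only $M\ge M'$.

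**Case 1:** $rt\le\varepsilon$.

The first maximum in (10) is at most $\beta\varepsilon^2+rt(M-\varepsilon)$, and similarly for the second. Since $MM'\ge\varepsilon^2+\varepsilon(M+M'-2\varepsilon)$,

$$MM'-T-2H\ge r^2+r\varepsilon^2+(\varepsilon-rt)(M+M'-2\varepsilon)\ge0.$$

If $M\ge2\varepsilon$, the middle expression is at least

$$r^2-r\varepsilon(t-\varepsilon)+\varepsilon^2\ge\varepsilon^2\bigl(1-(t-\varepsilon)^2/4\bigr)\ge\varepsilon^2/2,$$

because $t-\varepsilon\le7/6$. Both statements follow.

**Case 2:** $rt>\varepsilon$.

Now (10) reads

$$T+2H\le G(N'),\qquad\text{where }G(u)=-r^2+rt(N+u-2\varepsilon\bar\beta).$$

Here $\varepsilon\le N'\le N$. Since $Y\le N$, we have $G(N)\le2rN-r^2\le N^2$. Also $G(\varepsilon)=tr(N-r)$. Since $N\le\bar\beta=(1+r)/2$,

$$G(\varepsilon)\le tr(1-r)/2\le3/16.\tag{11}$$

If $N\le2\varepsilon$, then $G(\varepsilon)\le tN^2/4\le\varepsilon N$. Otherwise $\varepsilon=1/3$ and $\varepsilon N>2/9$, so (11) gives the same conclusion. As $G$ is affine, $G(N')\le NN'\le MM'$. This is the first statement.

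For the second statement, let $M\ge2\varepsilon$. The function $F(u)=Mu-g(M)w(u)$ is increasing and concave. It is therefore enough to show $G\le F$ at $u=N$ and at $u=\varepsilon$. At $u=N$ this follows from (9). It remains to prove

$$tr(N-r)\le\varepsilon M-g(M).\tag{12}$$

**Case 2-1:** $\varepsilon<1/3$. Then $M=2\varepsilon$. The left side of (12) is at most $t\varepsilon^2\le3\varepsilon^2/2$, and the right side is at least $3\varepsilon^2/2$.

**Case 2-2:** $\varepsilon=1/3$. Write $M=1-h$ with $0\le h\le1/3$, so that $g(M)\le(1-h^2/2)/18$.

If $h\le1/4$, the right side of (12) is at least $1/4-1/18>3/16$, and (11) applies.

If $h\ge1/4$, then $r(N-r)\le h(1-2h)$. To see this, use the increasing bound $r(1-r)/2$ for $r\le1-2h$, and the decreasing bound $r(1-h-r)$ for $r\ge1-2h$. Finally,

$$\frac{1-h}3-\frac{1-h^2/2}{18}-\frac32h(1-2h)=\frac{109h^2-66h+10}{36}>0,$$

since $66^2-4\cdot109\cdot10=-4$. ∎

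We now choose $\varepsilon$ according to the instance, so that the error term $\varepsilon^4/4$ in Lemma 3 causes no loss.

**Proposition 5:**
For every probability vector $\nu$ on $I$ there is a point $i'$ with

$$\sum_i\nu_i\bigl(e(i,i')-D_i/2\bigr)\le0.$$

**Proof:**
If some $D_{i'}=0$, Lemma 1 gives $e(i,i')\le0$ for all $i$. Otherwise

$$\sum_{i,i'}\nu_i\nu_{i'}T(i,i')=2\sum_{i'}\frac{\nu_{i'}}{D_{i'}}\sum_i\nu_i\bigl(e(i,i')-D_i/2\bigr),$$

so it suffices to show that the left side is never positive.

Suppose its maximum over probability vectors is $V>0$, attained at $\mu$ with support $U$. First-order optimality gives

$$\sum_{i'}\mu_{i'}T(i,i')=V\qquad(i\in U).\tag{13}$$

The function $M^*(\varepsilon)=\max_{i\in U}M_i$ is continuous. If $M^*(0)=0$, then $f_i=D_i$ almost everywhere on $A_i$ for each $i\in U$. In (6) we then have $a=a'=0$ and $z\le0$. Thus $T\le0$ on $U\times U$, which contradicts $V>0$.

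Hence $M^*(0)>0$. If $M^*(1/3)\ge2/3$, take $\varepsilon=1/3$. Otherwise take $\varepsilon\in(0,1/3)$ with $M^*(\varepsilon)=2\varepsilon$. Let $i^*\in U$ attain $M^*(\varepsilon)$, and write $w_i=w(M_i)$ and $g^*=g(M_{i^*})$.

Define $\rho_i=\sqrt2\,(\psi_i-M_i/2)\in L^2(\Omega)$. Since $|\Omega|=2$,

$$\langle\rho_i,\rho_{i'}\rangle=2H-MM',\qquad\|\rho_i\|^2\le2M_i-M_i^2.$$

We claim that for all $i,i'\in U$,

$$T(i,i')+\langle\rho_i,\rho_{i'}\rangle\le\tfrac14\varepsilon^4w_iw_{i'},\tag{14}$$

$$T(i^*,i')+\langle\rho_{i^*},\rho_{i'}\rangle\le-g^*w_{i'}.\tag{15}$$

For remote pairs, both follow from Lemma 4. For the other pairs we apply Lemma 3.

For (14), take $B=MM'+\varepsilon^4w_iw_{i'}/4$. With $d=M+M'-2\varepsilon\ge0$, we have $MM'\ge\varepsilon^2+\varepsilon d$ and $w_iw_{i'}\ge w_i+w_{i'}-1\ge1-d/\varepsilon$. Thus $B\ge\varepsilon^2+\varepsilon^4/4$. The other two conditions hold because $B\ge MM'$.

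For (15), take $B=MM'-g^*w_{i'}$ with $M=M_{i^*}$. Then $B\ge3\varepsilon^2/2$. Also $B\ge(M')^2$ by (9), and $B\ge MM'-1/18$ because $g^*\le1/18$. This proves the claim.

Let $\bar\rho=\sum_i\mu_i\rho_i$ and $\bar w=\sum_i\mu_iw_i$. Averaging (14) over both indices gives $V+\|\bar\rho\|^2\le\varepsilon^4\bar w^2/4$, so $\|\bar\rho\|\le\varepsilon^2\bar w/2$. Averaging (15) over $i'$ and using (13), we get

$$V\le\|\rho_{i^*}\|\,\|\bar\rho\|-g^*\bar w\le0,$$

a contradiction. ∎

The next theorem brings back the medians with $y_j=1$. Their presence lowers the fractional cost of a point, so we must show that the factor $3/2$ survives.

**Theorem 6:**
Let $(x,y)\in P_n$ have fractional mass at most 2. There is a random set $S$ of exactly $k$ points with $\Pr(j\in S)=y_j$ for all $j$, and

$$E\min_{j\in S}c_{ij}\le\frac32\sum_jc_{ij}x_{ij}\qquad\text{for every }i\in I.$$

If the fractional mass is at most 1, the factor $3/2$ can be replaced by 1.

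**Proof:**
Let $J_2=\{j:y_j=1\}$. For a point $i$, let $\pi$ be its distance to $J_2$, with $\pi=\infty$ if $J_2$ is empty. Let $m(\tau)$ be the sum of $y_j$ over all $j\in J_1$ with $c_{ij}\le\tau$. Since $x_{ij}\le y_j$,

$$\sum_jc_{ij}x_{ij}\ge\int_0^\pi(1-m(\tau))^+\,d\tau.\tag{16}$$

If the mass is 0, take $S=J_2$. If it is 1, add one $j\in J_1$, chosen with probability $y_j$. In both cases the expected cost of $i$ equals the right side of (16).

Let the mass be 2. By Proposition 5 and the minimax theorem, there is a distribution of $i'$ with $E\,e(i,i')\le D_i/2$ for all $i$ simultaneously. Round at this random $i'$, and let $j_1,j_2$ be the points whose intervals contain $\omega_1,\omega_2$. The two draws have densities summing to 1 on $\Omega$. So each $j\in J_1$ occurs $y_j$ times in expectation, and

$$E\min(c_{ij_1},c_{ij_2})\le\tfrac32D_i\qquad(i\in I).\tag{17}$$

Among all distributions of unordered pairs with these two properties, take one minimizing $\Pr(j_1=j_2)$. Suppose a pair $\{j,j\}$ has positive probability. Since $y_j<1$, so does some pair $\{u,v\}$ avoiding $j$. Move equal small amounts of probability from these pairs to $\{j,u\}$ and $\{j,v\}$. This keeps the expected multiplicities, raises no expected distance, and lowers $\Pr(j_1=j_2)$, a contradiction.

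Hence $j_1\ne j_2$ with probability 1. The set $S=J_2\cup\{j_1,j_2\}$ has $k$ points and the required marginals.

Fix $i$ and define

$$\varphi(\tau)=\Pr\bigl(\min(c_{ij_1},c_{ij_2})>\tau\bigr)-\tfrac32(1-m(\tau))^+.$$

Since $D_i=\int_0^\infty(1-m)^+$, inequality (17) says $\int_0^\infty\varphi\le0$. By (16), it suffices to prove $\int_0^\pi\varphi\le0$.

As long as $m(\tau)\le1$, inclusion-exclusion gives

$$\varphi(\tau)=\Pr\bigl(\max(c_{ij_1},c_{ij_2})\le\tau\bigr)-\tfrac12(1-m(\tau)),$$

which is nondecreasing in $\tau$. Once $m(\tau)\ge1$, we have $\varphi(\tau)\ge0$. So $\varphi$ is never negative after it has been positive.

Consequently, either $\varphi\le0$ on $[0,\pi)$, or $\varphi\ge0$ on $[\pi,\infty)$. In the first case we are done. In the second, $\int_0^\pi\varphi\le\int_0^\infty\varphi\le0$. ∎

The guarantee holds point by point, and $S$ lies in the support of $y$. It therefore also covers weighted demands and a prescribed set of candidate medians. We next show that the constant is sharp, already for unit demands with every point a candidate.

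**Theorem 7:**
For every $k\ge2$ and every $\alpha<3/2$, there is a metric instance with $Z_{IP}>\alpha Z_{LP}$ in which every optimal extreme point has fractional mass exactly 2.

**Proof:**
Take $2\ell$ *element points*, and one *set point* for each of the $Q=\binom{2\ell}{\ell}$ subsets of $\ell$ elements. A set point is at distance 1 from its own elements and 3 from the other elements. Distinct points of the same kind are at distance 2. Add $k-2$ further points, each at distance $\Lambda\ge3$ from every other point. These distances form a metric.

Put $y_j=1/\ell$ on the elements and $y_j=1$ on the further points. This gives $Z_{LP}\le Q+4\ell$.

The polytope $P_n$ has finitely many extreme points, and they do not depend on $\Lambda$. For large $\Lambda$, every optimal extreme point and every optimal integer solution therefore opens all the further points fully. For the two remaining integer medians, the set points alone pay at least the following.

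| Remaining medians | Cost of the set points |
|---|---|
| two elements | $Q\left(1+\frac{\ell-1}{2\ell-1}\right)$ |
| one element and one set point | $\frac32Q-2$ |
| two set points | $2Q-4$ |

Since $Q/\ell\to\infty$, we have $Z_{IP}/Z_{LP}>\max(\alpha,1)$ for large $\ell$. An optimal extreme point has fractional mass at most 2, and Theorem 6 excludes mass 0 or 1. ∎

The mass bound in Theorem 6 cannot be raised either. Take $k=3$, $3\ell$ elements, all subsets of $\ell$ elements, and $y_j=1/\ell$ on the elements. Each set point has fractional cost 1. For any three elements, the average cost of the set points tends to $1+2(2/3)^3=43/27>3/2$.

**Corollary 8:**
Fix $k\ge2$. Over metric instances with $Z_{LP}>0$ that have an optimal solution of (1)–(2) with fractional mass at most 2, the supremum of $Z_{IP}/Z_{LP}$ is $3/2$. In particular, the metric 2-median relaxation has integrality gap exactly $3/2$.

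**Proof:**
Sum the inequality of Theorem 6 over $i$, and apply Theorem 7. When $k=2$, every feasible solution has fractional mass at most 2. ∎

## References

[1] S.-H. Ahn, "Polyhedral Study of the K-Median Problem."

[2] A. Archer, R. Rajagopalan and D. B. Shmoys, "Lagrangian Relaxation for the k-Median Problem: New Insights and Continuity Properties," *Proc. ESA*, 2003.

[3] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan and Z. Wang, "k-Clustering via Iterative Randomized Rounding," arXiv:2604.06046, 2026.

[4] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan and Z. Wang, "Iterative Randomized Rounding for k-Median in General and Euclidean Metrics," arXiv:2610.31229, 2026.

[5] M. Charikar and S. Li, "A Dependent LP-Rounding Approach for the k-Median Problem," *Proc. ICALP*, 2012.

[6] F. A. Chudak and D. B. Shmoys, "Improved Approximation Algorithms for the Uncapacitated Facility Location Problem," *SIAM Journal on Computing* 33, 2003.

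[7] S. Guha and S. Khuller, "Greedy Strikes Back: Improved Facility Location Algorithms," *Journal of Algorithms* 31, 1999.

[8] K. Jain, M. Mahdian and A. Saberi, "A New Greedy Approach for Facility Location Problems," *Proc. STOC*, 2002.

[9] S. Li and O. Svensson, "Approximating k-Median via Pseudo-Approximation," *SIAM Journal on Computing* 45, 2016.

[10] T. S. Motzkin and E. G. Straus, "Maxima for Graphs and a New Proof of a Theorem of Turán," *Canadian Journal of Mathematics* 17, 1965.

[11] OpenAI, "The Approximation Threshold for Metric k-Median," preprint, github.com/openai/math, 2026.
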